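# Query-Optimal Trace Estimation with Logarithmically Many Random Bits via Expander Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times n}$, $n=d^p$, be a positive semidefinite matrix available only through matrix–vector products. We seek its trace to relative error $\varepsilon$ with failure probability $\delta=2^{-L}$. Khan, Pratap and Sharma [1] use $m=O(p/(\varepsilon^2\delta))$ queries and $O(p(d+m)\log m)$ random bits. With unlimited randomness, the best previous query bound is $O(\sqrt L/\varepsilon+L)$. We give an explicit nonadaptive estimator that uses
$$O\Big(\frac{\sqrt L}{\varepsilon}+\frac{L}{\log L}\Big)\ \text{ queries}\qquad\text{and}\qquad O(p\log d+L)\ \text{ random bits}.$$
We prove that this query bound, capped at $n$, is optimal even among adaptive algorithms with unlimited randomness. The number of bits is optimal up to a constant factor whenever $m\le n^{1-\Omega(1)}$. We also give an unbiased estimator with variance at most $16(\operatorname{tr}A)^2/m^2$ that uses $O(p\log d+\log m)$ bits.

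## 1 Introduction

In the implicit matrix model, an algorithm learns about a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$, $n=d^p$, by submitting vectors $x$ and receiving $Ax$. Reading the diagonal costs $n$ queries, which is too many when $p$ is large. The estimator of Girard and Hutchinson [2] draws $m$ independent sign vectors and returns
$$H_m(A)=\frac1m\sum_{i=1}^m z_i^\top Az_i,\qquad \mathbb E H_m(A)=\operatorname{tr}A,\qquad \operatorname{Var}H_m(A)\le\frac2m\|A\|_F^2 .$$
It consumes $mn$ random bits. Writing $L=\log_2(1/\delta)$, it reaches relative error $\varepsilon$ with probability $1-\delta$ after $O(L/\varepsilon^2)$ queries [3].

One line of work reduces the randomness. Kronecker-structured queries need $O(mpd)$ bits, but their worst-case variance is exponential in $p$ [4]. Khan, Pratap and Sharma [1] use Recursive TensorSketch to obtain an unbiased estimator with $O(p(d+m)\log m)$ bits and variance at most $(10p/m+100p^2/m^2)(\operatorname{tr}A)^2$.

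Another line reduces the queries. Hutch++ [5] and its nonadaptive version [6] need $O(\sqrt L/\varepsilon+L)$ of them, with fully random vectors. Jiang, Pham, Woodruff and Zhang [6] showed that nonadaptive algorithms need $\Omega(\sqrt L/\varepsilon+L/\log L)$, which leaves a gap. These results lead to the following question.

***Problem Statement:*** *How many queries and how many random bits does trace estimation require, and can one explicit estimator attain both minima?*

Our estimator subtracts a Nyström approximation from $A$ and estimates the trace of the residual. Each query is the product of an outer sketch and a short inner vector. The quality of an outer sketch depends on $A$ alone, so these sketches can share their randomness along an expander walk. The inner vectors are cheap enough to be drawn afresh at every step.

**Our Contribution:**

- Our main result (Theorem 13) is a nonadaptive estimator with $O(\sqrt L/\varepsilon+L/\log L)$ queries and $O(\log n+L)$ bits. This closes the gap left in [6]. The queries are tensor trains of rank polynomial in $p$ and $m$.
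- We prove a matching query lower bound for adaptive algorithms (Theorem 14). We also show that $m<n$ queries require at least $\log_2(n/m)+L-2$ bits (Theorem 15).
- With a different outer sketch, the same number of queries needs only $\log_2n+O\big(L+\log\log n\cdot\log(\varepsilon^{-1}\log n)\big)$ bits. When $L=o(\log n)$ and $\log(1/\varepsilon)=o(\log n/\log\log n)$, this is $(1+o(1))\,p\log_2d$, so even the leading constant is optimal.
- A simpler estimator is unbiased, has variance at most $16(\operatorname{tr}A)^2/m^2$, and uses at most $8\lceil\log_2(nm)\rceil$ bits (Theorem 5). It improves both the variance and the asymptotic bit count of [1].

We work in exact arithmetic and, as in [1], queries need not be Kronecker products. The absolute constants in Theorem 13 are very large, and we have not tried to reduce them.

## 2 Related Work

An estimator $T$ is an *$(\varepsilon,\delta)$-approximation* if $\Pr[|T-\operatorname{tr}A|>\varepsilon\operatorname{tr}A]\le\delta$ for every nonzero PSD matrix $A$.

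| Estimator | Randomness | Queries for an $(\varepsilon,\delta)$-approximation |
|---|---|---|
| Hutchinson [2, 3] | $mn$ bits | $O(L/\varepsilon^2)$ |
| Kronecker–Hutchinson [4] | $O(mpd)$ bits | $O(3^pL/\varepsilon^2)$ |
| Recursive TensorSketch [1] | $O(p(d+m)\log m)$ bits | $O(p/(\varepsilon^2\delta))$ |
| Gaussian tensor trains [10] | $O(mdp^3)$ Gaussians | $O(L/\varepsilon^2)$ |
| Four-wise independent signs with medians [12, 13] | $O(\log(nm)+L)$ bits | $O(L/\varepsilon^2)$ |
| Hutch++, NA-Hutch++ [5, 6] | $O(mn)$ signs or Gaussians | $O(\sqrt L/\varepsilon+L)$ |
| Theorem 5 | $O(\log(nm))$ bits | $O(1/(\varepsilon\sqrt\delta))$ |
| **Theorem 13** | $O(\log n+L)$ bits | $O(\sqrt L/\varepsilon+L/\log L)$ |

*Table 1: Trace estimators for PSD matrices, with $n=d^p$ and $L=\log_2(1/\delta)$.*

Deflation by a Nyström approximation is the Nyström++ method of Persson, Cortinovis and Kressner [8]. Camaño, Epperly, Meyer and Tropp [9] and Bujanović, Kressner and Olić [10] analyze it for Gaussian tensor trains through moment bounds. Logarithmic randomness without deflation is available from mutually unbiased bases [11] or four-wise independence [12]. Taking medians along an expander walk is due to Bellare, Goldreich and Goldwasser [13]. The new difficulty is to make the *deflation* succeed with probability $1-\delta$ from $O(\log n+L)$ bits, without extra queries. For comparison, the explicit Johnson–Lindenstrauss maps of [14] use $O(\log n+L\log(L/\varepsilon))$ bits for a single vector.

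Several of our steps have precedents. Bounding a projection error by the error of a sampled Gram matrix appears in [15]. Following the residual one update at a time is in the spirit of [16]. For $k$ Gaussian columns, the tail bounds of Halko, Martinsson and Tropp [17] already trade a polynomial loss in accuracy for failure probability $k^{-\Omega(k)}$. This effect underlies the term $L/\log L$. Theorem 11 reaches that failure probability with few bits and only a constant loss in its trace-relative Frobenius bound. Our outer sketches come from recursive sketching [1, 18] and from Fawzi, Hayden and Sen [19], who build on Indyk [20].

For adaptive algorithms, Woodruff, Zhang and Zhang [7] prove a lower bound of $\Omega(\sqrt L/\varepsilon)$ for general matrices, nuclear-norm error and small $\varepsilon$. They also prove $\Omega(L/(b+\log L))$ when query entries have $b$ bits. Theorem 14 covers PSD inputs and arbitrary real queries. It uses the Wishart method of [21], applied to traces in [4], together with a planted spike as in [6]. Theorem 15 is the matrix analogue of a sampling bound of Canetti, Even and Goldreich [22].

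## 3 Background

**Notation.** Logarithms have base two and $[q]=\{1,\dots,q\}$. We assume $n\ge4$, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The tensor-train rank of a vector in $(\mathbb R^d)^{\otimes p}$ is the largest rank of its unfoldings into $d^i\times d^{p-i}$ matrices. Implied constants are absolute, $1$ counts as a power of two, and $1/0=\infty$.

### 3.1 Limited Independence and Expander Walks

A random polynomial over a binary field gives $M$ uniform signs that are $j$-wise independent, at a cost of $j\lceil\log M\rceil$ bits. A polynomial of degree at most $j$ in these signs has the same mean as under full independence.

**Lemma 1 (Quadratic forms [2, 23]).** *Let $M$ be symmetric, let $Z$ be a random sign matrix with $b$ columns, and put $Y=\frac1b\operatorname{tr}(Z^\top MZ)$.*

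*(a) If the entries of $Z$ are $4$-wise independent, then $\mathbb EY=\operatorname{tr}M$ and $\operatorname{Var}Y\le2\|M\|_F^2/b$.*

*(b) If they are $4t$-wise independent for an integer $t\ge1$, then*
$$\big(\mathbb E|Y-\operatorname{tr}M|^{2t}\big)^{1/(2t)}=O\big(\sqrt{t/b}\,\|M\|_F+(t/b)\|M\|\big).$$

Part (b) is the moment form of the Hanson–Wright inequality, applied to $I_b\otimes M/b$.

**Lemma 2 (Expander walks; see [24]).** *For $0<\lambda\le1/2$, one can generate in polynomial time strings $v_1,\dots,v_q\in\{0,1\}^s$, each uniformly distributed, from $s+O(q\log(1/\lambda))$ bits, such that*
$$\Pr[v_i\in B_i\text{ for all }i\in I]\le(\beta+\lambda)^{|I|}$$
*for all $I\subseteq[q]$ and all sets $B_i$ of density at most $\beta$.*

We call this sequence a *$\lambda$-walk*. It is a stationary walk on a power of the Margulis–Gabber–Galil graph, with a dummy bit if $s$ is odd. The bound holds because the $B_i\times B_j$ submatrix of any positive power of the transition matrix has norm at most $\beta+\lambda$. If $\beta+\lambda\le1$, a union bound gives
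$$\Pr[v_i\in B_i\text{ for at least }a\text{ indices}]\le2^q(\beta+\lambda)^a.\tag{1}$$

### 3.2 The Nyström Approximation

**Definition 1.** For a query matrix $\Omega$, the Nyström approximation is $\widehat A=A\Omega(\Omega^\top A\Omega)^\dagger(A\Omega)^\top$, and the *residual* is $R=A-\widehat A$. Let $Q$ be the orthogonal projector onto $\operatorname{range}(A^{1/2}\Omega)^\perp$, and put $G=QAQ$.

We have $R=A^{1/2}QA^{1/2}$. Hence $0\preceq R\preceq A$, and $R$ and $G$ have the same eigenvalues. Appending columns to $\Omega$ decreases $R$ in the PSD order, so neither $\|R\|$ nor $\|R\|_F$ can increase. Primes will denote quantities after columns are appended. For any $\Psi$, the product $R\Psi$ is computable from $A\Omega$ and $A\Psi$, so all our queries can be submitted at once.

### 3.3 Adaptive Queries to a Wishart Matrix

A standard Wishart matrix of size $\nu$ is $\Gamma\Gamma^\top$, where $\Gamma\in\mathbb R^{\nu\times\nu}$ has independent standard Gaussian entries.

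**Lemma 3 ([21, Lemma 3.4]).** *Suppose a deterministic adaptive algorithm makes $m<\nu$ linearly independent queries to a standard Wishart matrix $W$ of size $\nu$. Then $W=\widehat W+UW'U^\top$. Here $\widehat W\succeq0$ and $U\in\mathbb R^{\nu\times(\nu-m)}$ are determined by the transcript, $U^\top U=I$, and $W'$ is standard Wishart of size $\nu-m$ and independent of the transcript.*

## 4 Trace Estimator using Four-wise Independent Signs

Definition 2 runs Nyström++ with limited independence. Lemma 4 bounds the residual, and Theorem 5 deduces unbiasedness and the variance bound.

**Definition 2 (Unbiased estimator).** Let $m=2k$. Draw $\Omega,\Psi\in\{\pm1\}^{n\times k}$ independently, each with $4$-wise independent entries. Form $\widehat A$ and $R$ from $\Omega$, and return
$$T_0(A)=\operatorname{tr}\widehat A+\tfrac1k\operatorname{tr}(\Psi^\top R\Psi).$$

**Lemma 4 (Residuals and sampled Gram matrices).**

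*(a) Append columns $X$ to any $\Omega$, and put $Y=QA^{1/2}X$. Then $\|R'\|_F\le\|G-\gamma YY^\top\|_F$ for every real $\gamma$.*

*(b) If $H=BB^\top$ and $Z$ is a $4$-wise independent sign matrix with $b$ columns, then*
$$\mathbb E\big\|\tfrac1bBZZ^\top B^\top-H\big\|_F^2\le\frac{(\operatorname{tr}H)^2+\|H\|_F^2}{b}.$$

*Proof.* (a) We have $Q'Q=Q'$ and $Q'Y=0$, so $G'=Q'(G-\gamma YY^\top)Q'$. Projections do not increase the Frobenius norm, and $\|R'\|_F=\|G'\|_F$.

(b) Let $y_j$ be the columns of $BZ$ and put $W_j=y_jy_j^\top-H$. Then $\mathbb E\langle W_i,W_j\rangle=0$ for $i\ne j$. By Lemma 1(a),
$$\mathbb E\|W_j\|_F^2=\mathbb E\|y_j\|^4-\|H\|_F^2\le(\operatorname{tr}H)^2+\|H\|_F^2 .$$
Sum over $j$ and divide by $b^2$. ∎

**Theorem 5 (Unbiasedness and variance).** *The estimator $T_0$ uses $m$ queries and at most $8\lceil\log(nm)\rceil$ bits. It satisfies*
$$\mathbb ET_0(A)=\operatorname{tr}A,\qquad\operatorname{Var}T_0(A)\le\frac{16}{m^2}(\operatorname{tr}A)^2 .$$

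*Proof.* Given $\Omega$, Lemma 1(a) shows that $T_0$ has mean $\operatorname{tr}A$ and variance at most $2\|R\|_F^2/k$. Apply Lemma 4 starting from the empty query matrix, with $X=\Omega$, $\gamma=1/k$ and $B=A^{1/2}$. It gives $\mathbb E\|R\|_F^2\le2(\operatorname{tr}A)^2/k$, so the variance is at most $4(\operatorname{tr}A)^2/k^2$. Each sign matrix costs $4\lceil\log(nk)\rceil$ bits. ∎

A median of independent copies of $T_0$ would need $O(L/\varepsilon)$ queries. The next section obtains the optimal dependence on $L$.

## 5 Trace Estimator using Expander Walks on Sketches

Lemmas 6 and 7 supply two building blocks, and Definition 3 assembles the estimator. Lemma 8 shows that most outer sketches are good. Lemmas 9 and 10 measure the effect of a single step, and Theorem 11 composes the steps. Lemma 12 counts the random bits, and Theorem 13 gives the concentration guarantee.

Throughout, $k\ge k_0$ is a power of two, where $k_0$ is a sufficiently large absolute constant, and $N=8k^8$. The next two lemmas are proved in the Appendix.

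**Lemma 6 (Outer sketches).** *There are explicit families $(\Pi_v)_{v\in\{0,1\}^s}$ of real $N\times n$ matrices satisfying*
$$\mathbb E_v\big|\|\Pi_vx\|^2-\|x\|^2\big|\le k^{-4}\|x\|^2\quad\text{for all }x,\tag{2}$$
*with either of the following properties:*

*(a) $s=O(\log(nk))$, and every vector $\Pi_v^\top z$ has tensor-train rank at most $(pN)^2$;*

*(b) $s=\log n+O(\log\log n\cdot\log(k\log n))$.*

**Lemma 7 (Small-ball vector).** *Let $c_0=10^{-5}$. From $O(\log k)$ bits one can explicitly generate $\theta\in\mathbb R^N$ with $\mathbb E\theta\theta^\top\preceq I$ and*
$$\Pr\big[|\langle a,\theta\rangle|<k^{-1/16}\|a\|\big]\le k^{-c_0}\quad\text{for all }a\in\mathbb R^N .$$

**Definition 3 (Expander-walk estimator).** Let $q,\ell$ be powers of two with $q\le J:=\min\{k,\ell\}$. Put $b=k/q$, $t=\ell/J$ and $h=k/J$. Draw a $(1/k)$-walk $v_1,\dots,v_{4q}$ of seeds for a family from Lemma 6. Independently of this walk and of each other, carry out four stages.

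1. For $1\le i\le q$, append the column $\Pi_{v_i}^\top\theta_i$ to the initially empty matrix $\Omega$. The $\theta_i$ are independent copies of $\theta$.
2. For $q<i\le2q$, append the block $\Pi_{v_i}^\top Z_i$. The $Z_i\in\{\pm1\}^{N\times b}$ are independent, each with $8$-wise independent entries.
3. Repeat Stage 2 for $2q<i\le3q$.
4. Draw a $2^{-10t}$-walk of $J$ seeds for matrices $S_1,\dots,S_J\in\{\pm1\}^{N\times h}$ with $4t$-wise independent entries. Put $\Psi_j=\Pi_{v_{3q+\lceil jq/J\rceil}}^\top S_j$.

Form $\widehat A$ and $R$ from $\Omega$, and return
$$T(A)=\operatorname{tr}\widehat A+\operatorname*{median}_{j\in[J]}\ \tfrac1h\operatorname{tr}(\Psi_j^\top R\Psi_j).$$

This takes $q+3k\le4k$ nonadaptive queries. Since $T$ is homogeneous in $A$, we assume $\operatorname{tr}A=1$ for the rest of the section. Define
$$\Delta_v=A^{1/2}(\Pi_v^\top\Pi_v-I)A^{1/2}.$$
Call $v$ *good* if $\|\Delta_v\|_F\le k^{-2}$ and $|\operatorname{tr}\Delta_v|\le k^{-2}$, and *bad* otherwise. This property does not involve the current residual.

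**Lemma 8 (Most seeds are good).** *The bad seeds have density at most $3k^{-2}\le1/k$.*

*Proof.* By (2), $\mathbb E_v|x^\top\Delta_vx|\le k^{-4}x^\top Ax$. Summing over an orthonormal basis gives $\mathbb E_v|\operatorname{tr}\Delta_v|\le k^{-4}$.

Let $g,g'$ be independent standard Gaussian vectors and let $\Delta$ be symmetric. Jensen's inequality, applied to the absolute coordinates of $g'$ in an eigenbasis of $\Delta$, gives
$$\mathbb E|g^\top\Delta g'|=\sqrt{2/\pi}\;\mathbb E\|\Delta g'\|\ge(2/\pi)\|\Delta\|_F .$$
The vectors $g_\pm=(g\pm g')/\sqrt2$ are standard Gaussian, and $2g^\top\Delta g'=g_+^\top\Delta g_+-g_-^\top\Delta g_-$. Therefore $\|\Delta\|_F\le2\,\mathbb E|g^\top\Delta g|$. Averaging over $v$ yields $\mathbb E_v\|\Delta_v\|_F\le2k^{-4}$. Markov's inequality finishes the proof. ∎

**Lemma 9 (Progress from a single column).** *Fix $\Omega$, a good seed $v$, and a unit vector $u$ with $f:=u^\top Ru\ge2k^{-2}$. Append $\Pi_v^\top\theta$ to $\Omega$. Except with probability $k^{-c_0}+4k^{-1/8}$,*
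$$1/f'\ge1/f+k^{-1/4}.$$

*Proof.* Put $w=QA^{1/2}u$ and $y=A^{1/2}\Pi_v^\top\theta$. Then $f=\|w\|^2=u^\top A^{1/2}w$, so $w^\top Aw\ge f^2$. We have $\langle w,y\rangle=\langle a,\theta\rangle$ for $a=\Pi_vA^{1/2}w$, and
$$\|a\|^2=w^\top(A+\Delta_v)w\ge f^2-k^{-2}f\ge f^2/2 .$$
Also $\mathbb E\|y\|^2\le\operatorname{tr}(A+\Delta_v)\le2$. By Lemma 7 and Markov's inequality, outside an event of the stated probability,
$$\langle w,y\rangle^2\ge k^{-1/8}f^2/2\qquad\text{and}\qquad\|y\|^2\le k^{1/8}/2 .$$
In that case $Qy\ne0$ and $Q'=Q-Qyy^\top Q/\|Qy\|^2$. Hence
$$f'=f-\frac{\langle w,y\rangle^2}{\|Qy\|^2}\le f-k^{-1/4}f^2\le\frac f{1+k^{-1/4}f}.\qquad∎$$

**Lemma 10 (Progress from a single block).** *Fix a good seed $v$ and a matrix $\Omega$ with $F:=\|R\|_F^2\ge1/k$ and $\|R\|\le9k^{1/4}/q$. Append $\Pi_v^\top Z$, where $Z\in\{\pm1\}^{N\times b}$ has $8$-wise independent entries. Then:*

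*(a) $1/F'\ge1/F+b/(4\sqrt k)$, except with probability $600k^{-1/4}$;*

*(b) $1/F'\ge1/F+b/120$, except with probability $576k^{-1/4}+16F$.*

*Proof.* We show that the sampled Gram matrix is correlated with $G$ and close to it, and then apply Lemma 4. Put
$$B=QA^{1/2}\Pi_v^\top,\qquad H=BB^\top=G+Q\Delta_vQ,\qquad M=\tfrac1bBZZ^\top B^\top .$$
Since $v$ is good and $1/k\le F\le1$,
$$\|H-G\|_F\le k^{-2},\qquad\operatorname{tr}H\le2,\qquad\|H\|_F^2\le2F\le2,\qquad\langle G,H\rangle\ge3F/4 .$$

**Correlation.** By Lemma 1(a), $\langle G,M\rangle$ has mean $\langle G,H\rangle$ and variance at most
$$\tfrac2b\|B^\top GB\|_F^2\le\tfrac2b\|G\|^2\|H\|_F^2\le\tfrac4b\|G\|^2F .$$
Chebyshev's inequality gives
$$\Pr[\langle G,M\rangle<F/2]\le\frac{64\|G\|^2}{bF}\le64\min\Big\{\frac1b,\frac{81\sqrt k}q\Big\}\le576k^{-1/4}.\tag{3}$$
The first entry of the minimum uses $\|G\|^2\le F$. The second uses the hypotheses and $qb=k$. The last step bounds the minimum by the geometric mean.

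**Coarse distance.** Lemma 4(b) gives $\mathbb E\|M-H\|_F^2\le6/b$. Thus $\|M-H\|_F^2\le\sqrt k/(4b)$ except with probability $24/\sqrt k$, and then
$$\|M-G\|_F^2\le2\|M-H\|_F^2+2k^{-4}\le\sqrt k/b.\tag{4}$$

**Fine distance.** Let $y_j$ be the columns of $BZ$ and put $W_j=y_jy_j^\top-H$. Then
$$b^2\|M-H\|_F^2=\sum_j\|W_j\|_F^2+2\sum_{i<j}\langle W_i,W_j\rangle .$$
Write $\xi_j=\|y_j\|^2-\operatorname{tr}H$. We have $\|W_j\|_F^2\le\|y_j\|^4+2\le2\xi_j^2+10$ and $\mathbb E\xi_j^2\le4F$. So the first sum is at most $12b$ except with probability $4F$.

The square of the second sum has degree eight in $Z$, so its mean may be computed with independent entries. Distinct terms are then orthogonal. Conditioning on $W_j$ and using Lemma 1(a),
$$\mathbb E\langle W_i,W_j\rangle^2\le2\,\mathbb E\|B^\top W_jB\|_F^2\le2\|H\|^2\,\mathbb E\|W_j\|_F^2\le24F .$$
Hence $\sum_{i<j}\langle W_i,W_j\rangle\le b$ except with probability $12F$. Altogether, except with probability $16F$,
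$$\|M-G\|_F^2\le28/b+2k^{-4}\le30/b.\tag{5}$$

**Progress.** Suppose $\langle G,M\rangle\ge F/2$ and $\|M-G\|_F^2\le\tau$. Take $\gamma=F/(F+2\tau)$. By Lemma 4(a),
$$F'\le\|(1-\gamma)G-\gamma(M-G)\|_F^2\le(1-\gamma)F+\gamma^2\tau=\frac{\tau F(3F+4\tau)}{(F+2\tau)^2}\le\frac{4\tau F}{F+4\tau}.$$
That is, $1/F'\ge1/F+1/(4\tau)$. Now (3) and (4) give (a), while (3) and (5) give (b). ∎

With the single-step bounds in hand, we state the guarantee for the complete matrix $\Omega$.

**Theorem 11 (Residual of the expander-walk sketch).** *Let $c=c_0/8$. With probability at least $1-k^{-cq}$, fewer than $q/4$ of the seeds $v_1,\dots,v_{4q}$ are bad, and*
$$\|R\|\le9k^{1/4}/q,\qquad\|R\|_F^2\le240/k .$$

### 5.1 Proof of Theorem 11 via Composition

By Lemma 8 and (1), the claim about bad seeds fails with probability at most $2^{4q}(2/k)^{q/4}$. Fix a walk for which it holds. The inner vectors and matrices of Stages 1–3 remain independent.

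**Counting steps.** Let $f_0\ge\dots\ge f_q\ge0$ be the values of some quantity during one stage, and let $\alpha>0$. Say that step $i$ *gains* if $1/f_i\ge1/f_{i-1}+\alpha$. Suppose that a step with a good seed and $f_{i-1}>2/(\alpha q)$ fails to gain with probability at most $\rho:=2k^{-c_0}$, conditionally on the past. Then
$$\Pr[f_q>2/(\alpha q)]\le2^q\rho^{q/4}.\tag{6}$$
Indeed, on this event all the $f_i$ exceed the threshold and fewer than $q/2$ steps gain. More than $q/4$ steps with good seeds must therefore fail. A union bound over the set of these steps proves (6).

**Stage 1.** Fix a unit vector $u$. Lemma 9 and (6), with $\alpha=k^{-1/4}$, give $\|QA^{1/2}u\|^2\le2k^{1/4}/q$ except with probability $2^q\rho^{q/4}$.

Let $V$ be spanned by the leading $\min\{q,n\}$ eigenvectors of $A$. Apply this bound to a $1/2$-net of the unit sphere of $V$ with at most $5^q$ points. If it holds at every point, then $QA^{1/2}$ has squared norm at most $8k^{1/4}/q$ on $V$. On $V^\perp$ its squared norm is at most $1/q$, because $\operatorname{tr}A=1$. By Cauchy–Schwarz,
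$$\|R\|=\|QA^{1/2}\|^2\le9k^{1/4}/q .$$
This bound persists in the later stages.

**Stage 2.** Condition on a successful outcome of Stage 1. Apply (6) to $\|R\|_F^2$, using Lemma 10(a) and $\alpha=b/(4\sqrt k)$. Except with probability $2^q\rho^{q/4}$, the stage ends with $\|R\|_F^2\le8/\sqrt k$.

**Stage 3.** Condition also on a successful outcome of Stage 2. The failure probability in Lemma 10(b) is now at most $576k^{-1/4}+128k^{-1/2}\le\rho$. Applying (6) with $\alpha=b/120$ gives $\|R\|_F^2\le240/k$.

For $k\ge k_0$ and every $q\ge1$, the total failure probability is at most
$$2^{4q}(2/k)^{q/4}+(5^q+2)\,2^q\rho^{q/4}\le k^{-cq}.\qquad∎$$

### 5.2 Randomness Complexity and Concentration

**Lemma 12 (Randomness complexity).** *The estimator $T$ uses $s+O(q\log k+\ell)$ random bits.*

*Proof.* The outer walk costs $s+O(q\log k)$ bits. Each of the $3q$ inner objects in Stages 1–3 costs $O(\log k)$ bits. The walk in Stage 4 costs $O(t\log k+tJ)$ bits. Finally, $tJ=\ell$, and $t=\max\{1,\ell/k\}$ gives $t\log k\le\log k+\ell$. ∎

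**Theorem 13 (Concentration; main theorem).** *There is an explicit nonadaptive $(\varepsilon,\delta)$-approximation of the trace that uses*
$$m=O\Big(\min\Big\{n,\ \frac{\sqrt{\log(1/\delta)}}{\varepsilon}+\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\}\Big)$$
*queries. It can be implemented in either of two ways:*

*(a) with $O(\log(n/\delta))$ random bits and queries of tensor-train rank $(pm)^{O(1)}$;*

*(b) with $\log n+O\big(\log(1/\delta)+\log\log n\cdot\log(\varepsilon^{-1}\log n)\big)$ random bits.*

*Proof.* **Parameters.** Let $\ell$ be the least power of two with $\ell\ge L+1$. Let $k\ge k_0$ be the least power of two with $k\ge C\sqrt\ell/\varepsilon$ and $ck\log k\ge2\ell$, where $C$ is a constant fixed below. Then $k=O(\sqrt L/\varepsilon+L/\log L)$. If $4k\ge n$, query the standard basis and return the exact trace.

Otherwise, let $q$ be the least power of two with $cq\log k\ge\ell$. Taking $\log k_0\ge2/c$, we have
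$$q\le\max\{1,\,2\ell/(c\log k)\}\le\min\{k,\ell\},$$
so Definition 3 applies. The event of Theorem 11 fails with probability at most $2^{-\ell}$. Fix an outer walk and a matrix $\Omega$ in this event.

**One estimate.** Suppose the outer seed $v$ of $\Psi_j$ is good. The matrix $\widetilde R=\Pi_vR\Pi_v^\top$ has the same nonzero eigenvalues as $G+Q\Delta_vQ$. Thus
$$\|\widetilde R\|_F\le16/\sqrt k,\qquad\|\widetilde R\|\le10k^{1/4}/q .$$
Since $I-Q$ has rank at most $3k$,
$$|\operatorname{tr}\widetilde R-\operatorname{tr}R|=|\operatorname{tr}\Delta_v-\langle I-Q,\Delta_v\rangle|\le(1+\sqrt{3k})k^{-2}\le1/k .$$

Apply Lemma 1(b) to $Y_j=\frac1h\operatorname{tr}(S_j^\top\widetilde RS_j)$, noting that $t/h=\ell/k$. The first term of that bound is at most $16\sqrt\ell/k$. If $\ell\le k$, the second term is at most the first. If $\ell>k$, then $q\ge\ell/\log k$ bounds the second term by $10k^{-3/4}\log k=O(\sqrt\ell/k)$. Markov's inequality for the $2t$-th moment now gives an absolute constant $C$ such that
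$$\Pr\big[|Y_j-\operatorname{tr}R|>C\sqrt\ell/k\big]\le32^{-2t}=2^{-10t}.\tag{7}$$

**The median.** Each of the last $q$ outer seeds serves $J/q$ indices, so fewer than $J/4$ indices have a bad outer seed. For those indices put $B_j=\emptyset$. For the others, let $B_j$ be the set of seeds of $S_j$ for which the event in (7) occurs. By (1), the Stage 4 walk hits at least $J/4$ of these sets with probability at most
$$2^J(2^{1-10t})^{J/4}\le2^{J-9\ell/4}\le2^{-\ell}.$$
Otherwise, more than half of the $Y_j$ lie within $C\sqrt\ell/k\le\varepsilon$ of $\operatorname{tr}R$, and so does their median. Since $\operatorname{tr}\widehat A+\operatorname{tr}R=\operatorname{tr}A$, the estimator fails with probability at most $2\cdot2^{-\ell}\le\delta$.

**Random bits.** Lemma 12 gives $s+O(\log k+L)$ bits. Since $k<n$, Lemma 6(a) yields part (a). Part (b) follows from Lemma 6(b), using $k=O(L/\varepsilon)$ and $\log\log n\cdot\log L=O((\log\log n)^2+L)$. ∎

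## 6 Lower Bounds

Theorem 14 bounds the queries and Theorem 15 bounds the random bits. Both apply to adaptive algorithms with real queries, and both count resources in the worst case.

**Theorem 14 (Query complexity).** *Every $(\varepsilon,\delta)$-approximation with at most $m$ queries satisfies*
$$m=\Omega\big(\min\{n,\ \sqrt L/\varepsilon+L/\log L\}\big).$$

*Proof.* At least one query is needed, so up to constant factors we may assume $2\le m\le n/2$. Padding with zeros lets the algorithm run on matrices of any size $\nu\le n$. For each input distribution below, fix the coins so that the average failure probability is at most $\delta$. We may assume that exactly $m$ linearly independent queries are made. In Lemma 3, write $a=\operatorname{tr}\widehat W$ and $X=\operatorname{tr}W'$, so that $\operatorname{tr}W=a+X$.

**The term $\sqrt L/\varepsilon$.** Let $W$ be standard Wishart of size $2m$. Then $X\sim\chi^2_{m^2}$ is independent of the transcript, and $\mathbb Ea=3m^2$. With probability at least $9/10$ we have $a\le30m^2$. For such a transcript, if the output is correct for two values $x_1<x_2$ of $X$, then
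$$x_2-x_1\le\varepsilon(60m^2+x_1+x_2).\tag{8}$$
Put $w=\varepsilon m^2$. By (8), the correct values in $[0,10m^2]$ lie in an interval of length $80w$. The density $\varphi$ of $X$ is $O(1/m)$ everywhere, and $\Pr[X>10m^2]\le1/10$. So the success probability is at most $1/5+O(\varepsilon m)$, which forces $\varepsilon m=\Omega(1)$.

Next consider the intervals $[m^2,m^2+w]$ and $[m^2+130w,m^2+131w]$. For one point from each, the left side of (8) is at least $129w$ and the right side is at most $128w$. The output is therefore wrong throughout one of the intervals. Stirling's formula gives $\varphi(m^2)=\Omega(1/m)$. For $0\le x\le131w\le66m^2$,
$$\frac{\varphi(m^2+x)}{\varphi(m^2)}=\Big(1+\frac x{m^2}\Big)^{m^2/2-1}e^{-x/2}\ge e^{-66-x^2/(4m^2)} .$$
Thus $\delta\ge\Omega(\varepsilon m)\,e^{-O(\varepsilon^2m^2)}$. Since $\varepsilon m=\Omega(1)$, we obtain $L=O(\varepsilon^2m^2)$.

**The term $L/\log L$.** Put $\nu=m+1$ and $\kappa=2\nu^2$, and let $P$ be the standard Wishart law of size $\nu$. Choose $v$ uniformly from a $(1/\kappa)$-net of the unit sphere with at most $(3\kappa)^\nu$ points. Let $\mu$ be the law of $\Sigma_v^{1/2}W\Sigma_v^{1/2}$, where $W\sim P$ and $\Sigma_v=I+(\kappa-1)vv^\top$. We fix the coins for $\mu$. The Wishart density formula gives
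$$\frac{d\mu}{dP}(W)=\mathbb E_v\,\kappa^{-\nu/2}\exp\big(\tfrac12(1-1/\kappa)\,v^\top Wv\big).$$

Under $P$, Lemma 3 gives $W=\widehat W+Xuu^\top$, where $u$ is a unit vector and $X\sim\chi_1^2$ is independent of the transcript. Some net point satisfies $\langle u,v\rangle^2\ge1-\kappa^{-2}$. Keeping only that point,
$$\frac{d\mu}{dP}(W)\ge(3\kappa^{3/2})^{-\nu}e^{X/2-X/\kappa}.$$
Since $\mathbb E_Pa\le\nu^2$, we have $P[a\le\kappa]\ge1/2$. For such a transcript, the trace is at most $2\kappa$ when $X\in I_1=[0,\kappa]$, and at least $7\kappa$ when $X\in I_2=[7\kappa,8\kappa]$. As $\varepsilon\le1/2$, the output is wrong throughout $I_1$ or throughout $I_2$. Therefore
$$\delta\ge\frac12(3\kappa^{3/2})^{-\nu}\min_{i=1,2}\int_{I_i}\frac{e^{-x/\kappa}}{\sqrt{2\pi x}}\,dx\ge\nu^{-O(\nu)} .$$
Hence $L=O(m\log m)$, that is, $m=\Omega(L/\log L)$. ∎

**Theorem 15 (Randomness complexity).** *Every $(\varepsilon,\delta)$-approximation with at most $m<n$ queries and $r$ random bits satisfies $r\ge\log(n/m)+L-2$.*

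*Proof.* Run the algorithm on the identity matrix with $j=\min\{2^r,\lfloor(n-1)/m\rfloor\}$ distinct seeds. Fewer than $n$ queries occur in total, so some unit vector $u$ is orthogonal to all of them. These seeds produce identical transcripts on $I$ and on $I+3n\,uu^\top$. The two traces are $n$ and $4n$, so each of the $j$ seeds fails on at least one input. Thus $j\le2\delta\cdot2^r<2^r$. It follows that $j=\lfloor(n-1)/m\rfloor\ge n/(2m)$, and so $2^r\ge n/(4m\delta)$. ∎

## 7 Conclusion

The query complexity of PSD trace estimation is $\Theta(\min\{n,\sqrt L/\varepsilon+L/\log L\})$. Adaptivity does not lower it, and $O(\log(n/\delta))$ random bits suffice to attain it.

Three questions remain. The constants and tensor-train ranks in Theorem 13 should be far from best possible. The bounds on random bits need not match when $m=n^{1-o(1)}$. Finally, we have not determined the best coefficient of $\log(1/\delta)$ in the number of bits.

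## Appendix A: Analysis of the Building Blocks

### A.1 Proof of Lemma 6

**(a)** We use a recursive sketch along a path and the second-moment composition argument of [1, 18]. Grouping the modes keeps the seed short.

Put $M=pN$. Scan the $p$ modes in order, closing a group as soon as its dimension reaches $M$. This gives $g\le p$ groups of dimensions $D_1,\dots,D_g$, with $D_i\ge M$ for $i<g$. Set $M_0=1$, $M_g=N$, and $M_i=M$ otherwise. Draw independent matrices $W_i\in\mathbb R^{M_i\times M_{i-1}D_i}$, each with $4$-wise independent entries $\pm M_i^{-1/2}$. Define
$$\Pi^{(0)}=1,\qquad\Pi^{(i)}=W_i(\Pi^{(i-1)}\otimes I_{D_i}),\qquad\Pi=\Pi^{(g)} .$$

Then $\Pi$ is a product of independent layers $W_i\otimes I$. Reshape the input $x$ of a layer into a matrix $X$. By Lemma 1(a), $\|(W_i\otimes I)x\|^2=\operatorname{tr}(W_iXX^\top W_i^\top)$ has mean $\|x\|^2$ and variance at most $2\|x\|^4/M_i$. Conditioning layer by layer, for a unit vector $x$ we get $\mathbb E\|\Pi x\|^2=1$ and
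$$\mathbb E\|\Pi x\|^4\le\prod_{i=1}^g(1+2/M_i)\le e^{4/N}\le1+8/N .$$
Since $8/N=k^{-8}$, this proves (2).

The seed length is $O(g\log M+\log n)$. This is $O(\log(nk))$, because $M^{g-1}\le n$ and $p\le\log n$.

An unfolding of $\Pi^\top z$ between two groups has rank at most $M$. For a cut inside a group, the modes of that group before the cut have total dimension below $M$. Every unfolding therefore has rank at most $M^2$.

**(b)** Pad vectors to length $2^\nu$, where $\nu=\lceil\log n\rceil$. We use the following consequence of [19, Theorem 2.16]. For an absolute constant $c'>0$ and any $2^{-c'\nu}<\eta<1$, there are $K\le(\nu/\eta)^{O(\log\nu)}$ explicit unitaries $U_i$ on $\mathbb C^{2^{\nu-\mu}}\otimes\mathbb C^{2^\mu}$, with $\mu=O(\log(\nu/\eta))$, such that every unit vector $x$ satisfies
$$\frac1K\sum_{i=1}^K\sum_{a=1}^{2^{\nu-\mu}}\Big|\|(e_a^\top\otimes I)U_ix\|^2-2^{\mu-\nu}\Big|\le2\eta .$$

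Take $\eta=k^{-4}/16$. If $\eta\le2^{-c'\nu}$, then $\log n=O(\log k)$ and part (a) already has the required seed length. Otherwise choose $a$ uniformly. Choose $i$ by reducing a random $\lceil\log K\rceil$-bit integer modulo $K$, so that each value has probability at most $2/K$. Regard
$$x\mapsto2^{(\nu-\mu)/2}(e_a^\top\otimes I)U_ix$$
as a real map into $\mathbb R^{2^{\mu+1}}$. It satisfies (2) with $4\eta=k^{-4}/4$ in place of $k^{-4}$.

Follow this map by an independent matrix with $N$ rows and $4$-wise independent entries $\pm N^{-1/2}$. By Lemma 1(a), the mean error of the composition on a unit vector is at most $4\eta+(1+4\eta)\sqrt{2/N}\le k^{-4}$. The seed length is at most $\nu+\log K+O(\mu+\log k)$, as required. ∎

### A.2 Proof of Lemma 7

Put $D=\lfloor(\log k)/100\rfloor$. Generate $z_1,\dots,z_D\in\{\pm1\}^N$, each with $4$-wise independent entries, from a $(1/16)$-walk of seeds. Draw further independent signs $\sigma_1,\dots,\sigma_D$, and set
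$$\theta=\sum_{j=1}^D\sigma_j17^{-j}z_j .$$
This uses $O(\log N+D)=O(\log k)$ bits, and $\mathbb E\theta\theta^\top=\sum_j17^{-2j}I\preceq I$.

Fix a unit vector $a$ and put $X_j=\langle a,z_j\rangle$. Then $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le3$. The Paley–Zygmund inequality gives $\Pr[|X_j|\ge1/2]\ge3/16$, and Markov's inequality gives $\Pr[|X_j|>4]\le1/16$. Call $j$ *useful* if $1/2\le|X_j|\le4$. Each index is useful with probability at least $1/8$. By Lemma 2, the probability that at most $D/100$ indices are useful is at most
$$\binom D{\lfloor D/100\rfloor}\Big(\frac{15}{16}\Big)^{0.99D}\le\Big[(100e)^{0.01}\Big(\frac{15}{16}\Big)^{0.99}\Big]^D\le2^{-D/100}.$$

Suppose more than $D/100$ indices are useful. Fix all the $z_j$ and the signs at the other indices. Two sign patterns on the useful indices that first differ at $j$ give values of $\langle a,\theta\rangle$ at distance at least
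$$2\Big(\frac{17^{-j}}2-4\sum_{i>j}17^{-i}\Big)\ge\frac{17^{-D}}2 .$$
So at most one pattern gives $|\langle a,\theta\rangle|<17^{-D}/4$. Consequently
$$\Pr\big[|\langle a,\theta\rangle|<17^{-D}/4\big]\le2\cdot2^{-D/100}.$$
For $k\ge k_0$, the right side is at most $k^{-c_0}$, and $17^{-D}/4\ge k^{-0.041}/4\ge k^{-1/16}$. ∎
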